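\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\pref}{\succsim}
\newcommand{\tb}{\vartriangleright}
\newcommand{\poly}{\mathrm{poly}}

\title{Proportional Participatory Budgeting with Limited Memory:\\ How Often Must the Ballots Be Read?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inclusion PSC (IPSC) is a proportionality axiom for participatory budgeting with ordinal preferences that can always be satisfied in polynomial time. We ask how often the ballots must be read to satisfy it, by any rule, when there is no room to store them. For $m$ projects and $R$ passes over the ballots in a fixed order, the worst-case memory requirement is $2^{\Theta(m/R)}$, up to factors polynomial in $m$ and the bit length of the numbers. With polynomial memory, $\Theta(m/\log m)$ passes are therefore necessary and sufficient. The lower bound holds for randomised algorithms, strict rankings and equally weighted voters; it uses exponentially many voters and exponentially spread costs. The upper bound is deterministic, allows ties and unequal weights, and comes from a new elimination rule. For strict rankings and $R\ge2$, we also determine the dependence on the spread of the costs, up to a constant in the exponent. Approval ballots behave differently: for arbitrary costs, one randomised pass with polynomial memory suffices, followed by an exponential-time search.
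\end{abstract}

\section{Introduction}

In participatory budgeting (PB), residents vote on which projects a public budget should pay for. \citet{AL21} formulated proportional representation for PB when ballots are rankings that may contain ties. Their axiom, \emph{Inclusion PSC (IPSC)}, extends the proportionality for solid coalitions of \citet{Dum84}. Their algorithm, PB-EAR, satisfies it on every instance.

In this paper, we study what it takes to count such an election. The common method of funding projects in order of their vote totals needs one look at each ballot and one counter per project. PB-EAR works in stages, and each purchase changes the weight that the ballots carry afterwards. Unless the whole profile is kept at hand, its direct implementation returns to the ballots once for every funded project. This matters when ballots are held at separate sites that exchange only summaries.

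The repetition could be an artefact of PB-EAR. IPSC usually permits many outcomes, and some other rule might find one of them from a short summary. We therefore ask a question about the axiom itself: \emph{how many passes over the ballots does any method need in order to guarantee IPSC with little memory?}

The answer depends on having both rankings and costs in the model. If either is dropped, one pass is enough. If both are present, the number of passes is almost linear in the number of projects (Table~\ref{tab}).

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & Approval ballots & Strict prefs & Weak prefs\\
\midrule
Multi-winner voting & $1$ & $1$ & $1$\\
PB & $1$ & $\Theta(m/\log m)$ & $\Theta(m/\log m)$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of passes needed for IPSC with $m$ projects and polynomial memory. Randomisation is allowed and running time is not restricted. The first row follows from sampling; the second is our main contribution.}
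\label{tab}
\end{table}

\paragraph{Contributions}
Let $\rho$ bound the ratio of the largest project cost to the smallest. We prove that every $R$-pass algorithm for IPSC needs, in the worst case, at least
\[
\frac{\min\{2^{(m-1)/2},\rho\}^{1/R}}{26R^3}
\]
bits of memory. This holds even if the algorithm is randomised, preferences are strict and voters have equal weights.

We then give a rule, \emph{Costliest-First Elimination (CFE)}, that satisfies IPSC for weak preferences and arbitrary weights. It makes just $m$ yes-or-no decisions, in an order fixed before any ballot is read. Hence it can be run in $R$ passes with memory $2^{m/R}$ times a polynomial. Up to polynomial factors, this matches the lower bound for unrestricted costs within a factor of two in the exponent. For strict preferences and $R\ge2$, a variant uses memory $\rho^{1/\lfloor R/2\rfloor}$ times a polynomial. In that domain, the wide spread of costs in our hard instances is thus unavoidable.

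Finally, we show that with approval ballots one randomised pass and polynomial memory give exact IPSC with high probability, whatever the costs. The computation that follows the pass takes exponential time.

\section{Related Work}

\citet{BP23} studied IPSC for approval-based committees under the name PJR+, and showed that IPSC is coNP-complete to verify for weak preferences. \citet{ALP25} combined IPSC with committee monotonicity, and \citet{KPS26} studied solid coalitions under general feasibility constraints. The rules in these papers have access to the entire profile.

The information needed to evaluate a \emph{given} rule is the subject of communication complexity \citep{CS05}, compilation complexity \citep{CLMR09,KL21} and work on vote streams \citep{DTH17}. Closest to our question are two papers that fix an axiom and leave the rule free. \citet{HKP23} separate adaptive from non-adaptive queries for justified representation, where each query concerns a few candidates. \citet{Keh26} studies how many sampled ballots are needed for proportional committees, and shows that samples cannot deliver proportionality at the exact Droop quota. Both papers concern unit costs and restrict the kind of information collected. Our lower bound allows arbitrary summaries and many rounds. We know of no earlier trade-off between passes and memory for a proportionality axiom.

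We borrow several techniques. The form of the trade-off recalls that for finding a median \citep{MP80}. The communication lemma behind our lower bound is a standard round-elimination argument \citep{MNSW98,SV08,GM08}; our part is the election that encodes it. CFE is a relative of the single transferable vote (STV), which has been adapted to ties by \citet{DP24} and to PB with cumulative votes by \citet{SSST20}. As in the usual analysis of STV \citep{Tid95}, we look at the last project that a coalition loses. Unlike STV, CFE never searches for the next project to elect or eliminate. For approval ballots we combine the harmonic entropy of \citet{BGP26} with the estimator of \citet{KLM89}.

\section{Preliminaries}

We use the model of \citet{AL21}. There is a set $N$ of $n$ voters, a set $C$ of $m$ projects with costs $w(c)>0$, and a budget limit $L$. Voter $i$ has a weak order $\pref_i$ over $C$ and a weight $b_i>0$, and the weights sum to $n$. We call $\beta_i=b_iL/n$ her \emph{share}. Both $w$ and $\beta$ extend to sets by summation, so $\beta(N)=L$. An outcome $W\subseteq C$ is \emph{feasible} if $w(W)\le L$, and \emph{exhaustive} if it is a maximal feasible set. Multi-winner voting is the case of unit costs, equal weights and an integer $L\le m$. We write $(a)_+=\max\{a,0\}$.

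A non-empty group $N'\subseteq N$ \emph{solidly supports} $C'\subseteq C$ if $c'\pref_i c$ for all $i\in N'$, $c'\in C'$ and $c\notin C'$. In that case we let
\[
\overline{C'}=\{c\in C: c\pref_i c'\text{ for some }i\in N'\text{ and }c'\in C'\},
\]
which is $C'$ together with its periphery. Under strict preferences, $\overline{C'}=C'$.

\begin{definition}[IPSC; \citealp{AL21}]
An \emph{IPSC outcome} is a feasible outcome $W$ such that, whenever $N'$ solidly supports $C'$ and $c\in C'\setminus W$,
\begin{equation}\label{eq:ipsc}
\beta(N')<w(W\cap\overline{C'})+w(c).
\end{equation}
\end{definition}

With approval ballots $A_i\subseteq C$, an outcome $W$ is an IPSC outcome if and only if it is exhaustive and
\begin{equation}\label{eq:app}
\beta(N')<w\Big(W\cap\bigcup_{i\in N'}A_i\Big)+w(c)
\end{equation}
for each $c\notin W$ and each group $N'$ of voters who approve $c$ \citep[Proposition~5]{AL21}.

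We formalise the counting process by the usual streaming model.

\begin{definition}[Count]
An \emph{$R$-pass count with memory $S$} is an algorithm that knows $C$, $w$ and $L$, has $S$ bits of storage, and reads the list of pairs $(\pref_i,\beta_i)$ from start to end $R$ times. The order of the list is arbitrary but is the same in each pass. The outcome must be in storage at the end.
\end{definition}

For upper bounds, we assume that shares, costs and $L$ are integer multiples of a common unit, with at most $\lambda$ bits each. \emph{Polynomial memory} means $\poly(m,\lambda)$ bits. For equal weights, an integer budget and integer costs at most $L$, we can take $\lambda=O(\log nL)$.

\section{Limits on Counting with Ordinal Preferences}

We begin with a small election in which late ballots decide which early ballot matters.

\begin{example}[Motivating example]\label{ex:small}
There are seven voters of equal weight and $L=7$. Projects $a^0,a^1$ cost $4$, projects $d^0,d^1$ cost $2$, and projects $x^0,x^1$ cost $1$. For some bits $e_1,\dots,e_4$, the strict rankings begin as follows.
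\begin{align*}
1:&\quad a^0\succ d^0\succ x^{e_1} & &\\
2:&\quad a^0\succ d^1\succ x^{e_2} & 5:&\quad a^0\succ d^1\\
3:&\quad a^1\succ d^0\succ x^{e_3} & 6:&\quad a^1\succ d^0\\
4:&\quad a^1\succ d^1\succ x^{e_4} & 7:&\quad a^1\succ d^1
\end{align*}
Four voters rank $a^1$ first, so it is selected, and $a^0$ no longer fits. Voters 2 and 5 then force $d^1$. The last dollar must go to $x^{e_1}$ on account of voter 1. By symmetry, other choices of the last three ballots would have handed that dollar to voter 2, 3 or 4. A one-pass count must therefore remember all four bits.
\end{example}

Each further pair of projects doubles the number of ballots that have to be remembered. The construction can also be nested. One batch of ballots selects a bloc of voters whose money is still unspent, an earlier batch selects a sub-bloc, and so on. A count with little memory then advances by only one batch per pass.

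\begin{proposition}[Lower bound]\label{prop:lower}
Let $m\ge2$, $\rho\ge1$ and $R\ge1$. There are $m$ projects with cost ratio at most $\rho$ and a budget limit with the following property. Any $R$-pass count that returns an IPSC outcome with probability at least $2/3$ on every strict, equally weighted profile has memory at least
\[
\frac{\min\{2^{(m-1)/2},\rho\}^{1/R}}{26R^3}.
\]
The instances used have $\lambda=O(m)$ and fewer than $\min\{2^{m/2},2\rho\}$ voters.
\end{proposition}

The proof, like the other longer proofs, is in the appendix. Each hard instance has exactly one IPSC outcome, so the freedom to choose a rule is of no help. Splitting the ballots among $R+1$ sites with unlimited local storage does not help either: the proof bounds the length of the messages that the sites post in turn.

\section{Computing Proportional Outcomes in Few Passes}

A count can save passes by preparing for every way in which its next $t$ decisions might turn out. A step of PB-EAR may select any remaining project, so $t$ steps can have about $m^t$ continuations. We design a rule with only $2^t$.

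Number the projects so that $w(c_1)\ge\dots\ge w(c_m)$. Let $\tb_i$ be the strict order obtained from $\pref_i$ by breaking ties in favour of the smaller index. Given a set $H\subseteq C$, consider the following trial. Each project in $H$ starts with an empty account. The voters act one at a time, in the order of the list. Voter $i$ goes through $H$ in the order $\tb_i$ and pays what each project still lacks of its cost, until her share runs out. Her last payment may be partial. We say that $c$ is \emph{funded in $H$} if its account ends at $w(c)$.

Algorithm~\ref{alg} runs a fresh trial for each project. No payments are carried from one trial to the next.

\begin{algorithm}[h]
\caption{Costliest-First Elimination (CFE)}\label{alg}
\begin{algorithmic}[1]
\STATE $H\leftarrow C$
\FOR{$j=1,\dots,m$}
\IF{$c_j$ is not funded in $H$}
\STATE $H\leftarrow H\setminus\{c_j\}$
\ENDIF
\ENDFOR
\RETURN $W=H$
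\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:cfe}
CFE returns an IPSC outcome for all weak preferences, costs and voter weights.
\end{proposition}

The order of elimination ensures that the last project a coalition loses is the cheapest that it loses. The direction in which ties are broken is equally important.

\begin{example}
Two voters have share $1$ each. The costs are $w(a)=2$, $w(p)=w(q)=3/2$ and $w(d)=1$, and the preferences are
\[
1:\ a\sim p\succ d\succ q,\qquad 2:\ a\sim q\succ d\succ p.
\]
CFE breaks both ties towards $a$ and returns $\{a\}$. With the opposite tie-breaking it would return $\{d\}$, which violates IPSC because the two voters solidly support $\{a\}$ and can pay for it.
\end{example}

\begin{proposition}[Upper bound]\label{prop:upper}
For weak preferences and every $R\ge1$, a deterministic $R$-pass count with memory $2^{m/R}\poly(m,\lambda)$ returns an IPSC outcome. Its running time is $2^{m/R}n\,\poly(m,\lambda)$.
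\end{proposition}

\begin{proof}
A trial takes one pass and $m$ accounts. Let $T$ consist of the next $\lceil m/R\rceil$ projects to be examined by CFE, or of all remaining ones if there are fewer. In a single pass, run the trial for $H\setminus D$ for every $D\subseteq T$. The results determine all decisions of CFE on $T$.
\end{proof}

\begin{corollary}
With polynomial memory, $\Theta(m/\log m)$ passes are necessary and sufficient for IPSC in the worst case. This holds for strict and for weak preferences, with or without randomisation.
\end{corollary}

\begin{proof}
For sufficiency, take $R=\lceil m/\log_2m\rceil$ in Proposition~\ref{prop:upper}. For necessity, take $\rho=2^m$ in Proposition~\ref{prop:lower}. If $R\le m$, it gives $2^{(m-1)/(2R)}\le\poly(m)$.
\end{proof}

\subsection{The Role of Costs}

The lower bound weakens as the costs move closer together. For strict preferences, the problem does become correspondingly easier, because projects of similar cost can be settled together in two passes.

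\begin{proposition}\label{prop:ratio}
For strict preferences, cost ratio at most $\rho$ and $R\ge2$, a deterministic $R$-pass count with memory $\rho^{1/\lfloor R/2\rfloor}\poly(m,\lambda)$ returns an IPSC outcome.
\end{proposition}

Thus, for strict preferences and $2\le R\le m$, the optimal memory is $\min\{2^m,\rho\}^{\Theta(1/R)}$ up to polynomial factors.

The lower bound also relies on the budget limit being firm. If some overspending is tolerated, a routine sampling argument applies.

\begin{proposition}\label{prop:sample}
For weak preferences and $\varepsilon,\delta\in(0,1)$, there is a one-pass count with memory $\poly(m,\lambda,1/\varepsilon,\log(1/\delta))$ whose outcome costs at most $(1+\varepsilon)L$ and, with probability at least $1-\delta$, satisfies all inequalities~\eqref{eq:ipsc}.
\end{proposition}

When the costs and $L$ are integers, the choice $\varepsilon=1/(2L)$ makes the outcome feasible. In multi-winner voting $L\le m$, which gives the first row of Table~\ref{tab}.

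\section{The Special Case of Approval Ballots}

With arbitrary costs, the sampling argument needs a number of samples that grows with $L$. For approval ballots, we remove this dependence. Let $N_c$ be the set of voters who approve $c$. For $Q\subseteq C\setminus\{c\}$, define
\[
g(c,Q)=\beta(\{i\in N_c:A_i\cap Q=\emptyset\}),\qquad
h(c,Q)=\sum_{i\in N_c}\frac{\beta_i}{1+|A_i\cap Q|}.
\]
Condition~\eqref{eq:app} holds if $g(c,Q)<w(W\setminus Q)+w(c)$ for all $c\notin W$ and $Q\subseteq W$: given $N'$, take $Q$ to be the selected projects that nobody in $N'$ approves. Clearly $h\ge g$. Some outcome always meets the same inequalities with $h$ in place of $g$.

\begin{proposition}\label{prop:margin}
For approval ballots and arbitrary costs and weights, there is a feasible outcome $W$ with $h(c,Q)<w(W\setminus Q)+w(c)$ for all $c\notin W$ and $Q\subseteq W$.
\end{proposition}

The proof adapts to project costs the harmonic entropy argument by which \citet{BGP26} established core existence for committees. The use we make of it is as follows. A count does not need to know $g$; any estimate between $g$ and $h$ will do. The gap $h-g$ comes from the voters who approve both $c$ and a member of $Q$. Once $\beta(N_c)$ is counted exactly, these are also the only voters about whom there is any uncertainty. So the sampling error can be made to shrink with the gap, however small the gap is.

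\begin{proposition}[One pass for approval ballots]\label{prop:approval}
For approval ballots, arbitrary costs and weights, and $\delta\in(0,1)$, a one-pass count with memory $\poly(m,\lambda,\log(1/\delta))$ returns an IPSC outcome with probability at least $1-\delta$. The costs are used only after the pass, in a search that takes time exponential in $m$.
\end{proposition}

\section{Conclusion}

We have shown that returning to the ballots many times is a requirement of IPSC itself when memory is limited, voters rank projects and costs are unrestricted. No rule can improve on one pass per project by more than a logarithmic factor with polynomial memory, and CFE attains that factor.

Three questions remain open. We do not know whether Proposition~\ref{prop:ratio} extends to weak preferences, or whether the search in Proposition~\ref{prop:approval} can be replaced by a polynomial-time one. We also leave the coefficient of $m/R$ in the exponent of the optimal memory between $1/2$ and $1$.

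\begin{thebibliography}{99}
\small
\bibitem[Aziz et~al.(2025)]{ALP25}
Aziz, H.; Lederer, P.; Peters, D.; Peters, J.; and Ritossa, A. 2025. Committee Monotonicity and Proportional Representation for Ranked Preferences. In \emph{Proc.\ EC}. arXiv:2406.19689.

\bibitem[Aziz and Lee(2021)]{AL21}
Aziz, H.; and Lee, B.~E. 2021. Proportionally Representative Participatory Budgeting with Ordinal Preferences. In \emph{Proc.\ AAAI}.

\bibitem[Becker et~al.(2026)]{BGP26}
Becker, P.; Greger, M.; and Peters, D. 2026. Existence of the Core in Approval-Based Committee Elections. arXiv:2609.11912.

\bibitem[Brill and Peters(2023)]{BP23}
Brill, M.; and Peters, J. 2023. Robust and Verifiable Proportionality Axioms for Multiwinner Voting. In \emph{Proc.\ EC}. arXiv:2302.01989.

\bibitem[Chevaleyre et~al.(2009)]{CLMR09}
Chevaleyre, Y.; Lang, J.; Maudet, N.; and Ravilly-Abadie, G. 2009. Compiling the Votes of a Subelectorate. In \emph{Proc.\ IJCAI}.

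\bibitem[Conitzer and Sandholm(2005)]{CS05}
Conitzer, V.; and Sandholm, T. 2005. Communication Complexity of Common Voting Rules. In \emph{Proc.\ EC}.

\bibitem[Delemazure and Peters(2024)]{DP24}
Delemazure, T.; and Peters, D. 2024. Generalizing Instant Runoff Voting to Allow Indifferences. In \emph{Proc.\ EC}. arXiv:2404.11407.

\bibitem[Dey et~al.(2017)]{DTH17}
Dey, P.; Talmon, N.; and van Handel, O. 2017. Proportional Representation in Vote Streams. In \emph{Proc.\ AAMAS}. arXiv:1702.08862.

\bibitem[Dummett(1984)]{Dum84}
Dummett, M. 1984. \emph{Voting Procedures}. Oxford University Press.

\bibitem[Guha and McGregor(2008)]{GM08}
Guha, S.; and McGregor, A. 2008. Tight Lower Bounds for Multi-pass Stream Computation via Pass Elimination. In \emph{Proc.\ ICALP}.

\bibitem[Halpern et~al.(2023)]{HKP23}
Halpern, D.; Kehne, G.; Procaccia, A.~D.; Tucker-Foltz, J.; and W\"uthrich, M. 2023. Representation with Incomplete Votes. In \emph{Proc.\ AAAI}. arXiv:2211.15608.

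\bibitem[Karia and Lang(2021)]{KL21}
Karia, N.; and Lang, J. 2021. Compilation Complexity of Multi-Winner Voting Rules (Student Abstract). In \emph{Proc.\ AAAI}.

\bibitem[Karp et~al.(1989)]{KLM89}
Karp, R.~M.; Luby, M.; and Madras, N. 1989. Monte-Carlo Approximation Algorithms for Enumeration Problems. \emph{Journal of Algorithms} 10(3).

\bibitem[Kehne(2026)]{Keh26}
Kehne, G. 2026. Proportionality from Sampled Approvals. arXiv:2606.10446.

\bibitem[Kwacz et~al.(2026)]{KPS26}
Kwacz, G.; Papasotiropoulos, G.; and Skowron, P. 2026. Proportionality in Elections under Feasibility Constraints and Ranked Ballots: The Solid Coalition Refinement Rule. arXiv:2611.10229.

\bibitem[Miltersen et~al.(1998)]{MNSW98}
Miltersen, P.~B.; Nisan, N.; Safra, S.; and Wigderson, A. 1998. On Data Structures and Asymmetric Communication Complexity. \emph{Journal of Computer and System Sciences} 57(1).

\bibitem[Misra and Gries(1982)]{MG82}
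Misra, J.; and Gries, D. 1982. Finding Repeated Elements. \emph{Science of Computer Programming} 2(2).

\bibitem[Munro and Paterson(1980)]{MP80}
Munro, J.~I.; and Paterson, M.~S. 1980. Selection and Sorting with Limited Storage. \emph{Theoretical Computer Science} 12(3).

\bibitem[Sen and Venkatesh(2008)]{SV08}
Sen, P.; and Venkatesh, S. 2008. Lower Bounds for Predecessor Searching in the Cell Probe Model. \emph{Journal of Computer and System Sciences} 74(3).

\bibitem[Skowron et~al.(2020)]{SSST20}
Skowron, P.; Slinko, A.; Szufa, S.; and Talmon, N. 2020. Participatory Budgeting with Cumulative Votes. arXiv preprint.

\bibitem[Tideman(1995)]{Tid95}
Tideman, N. 1995. The Single Transferable Vote. \emph{Journal of Economic Perspectives} 9(1).
\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:lower}}

The \emph{pointer problem} of depth $R$ is played on a complete $B$-ary tree of depth $R$. Each internal node points to one of its children, and each leaf carries a bit. Player $d\in\{0,\dots,R\}$ knows the data at depth $d$. The answer is the bit of the leaf reached by following the pointers from the root. In one \emph{round}, players $R,R-1,\dots,0$, in this order, each write $S$ bits on a common board. Public and private coins are allowed, and the output is a function of the board and the public coins. The next bound is standard; we include a proof to fix the constants.

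\begin{lemma}\label{lem:pointer}
If an $R$-round protocol for depth $R$ errs with probability at most $1/3$ on uniformly random inputs, then $S\ge B/(13R^3)$.
\end{lemma}

\begin{proof}
Let $\eta=\sqrt{RS\ln2/(2B)}$. We show by induction on $\ell\le R$ that every $\ell$-round protocol for depth $\ell$ errs with probability at least $1/2-\ell\eta$. For $\ell=0$ the board is empty and the answer is a fair coin.

Let $\ell\ge1$, and fix all coins so that the error does not increase. Let $J$ be the pointer of the root and $X_j$ the data in the subtree of its $j$-th child. Let $M$ consist of the first-round messages of players $\ell,\dots,1$. It has at most $RS$ bits and is a function of $X=(X_1,\dots,X_B)$, so $(M,X)$ is independent of $J$. As the $X_j$ are independent, their mutual informations with $M$ satisfy $\sum_jI(X_j;M)\le RS$. By Pinsker's and Jensen's inequalities, the law of $(J,M,X_J)$ is within total variation distance $\eta$ of the product of its three marginals.

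We build a protocol for depth $\ell-1$, played by the former players $1,\dots,\ell$. They draw $J$ and $M$ publicly and independently from their marginals, and treat their input as $X_J$. Each player privately draws the rest of her data conditionally on $M$ and her own part of $X_J$, choosing arbitrarily if these are inconsistent. The inputs that produce a given $M$ form a product set across players. Hence, whenever $(J,M,X_J)$ is possible in the original protocol, this gives $X$ the correct conditional law. The simulated law of $(J,M,X)$ is therefore within $\eta$ of the original one.

The players now run rounds $2,\dots,\ell$. Everyone can compute the messages of the former player $0$, because $J$ is public. The new protocol has $\ell-1$ rounds and its error is larger by at most $\eta$, which completes the induction.

It follows that $R\eta\ge1/6$, so $S\ge B/(18R^3\ln2)\ge B/(13R^3)$.
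\end{proof}

\begin{proof}[Proof of the proposition]
Let $r^*=\min\{\lfloor m/2\rfloor-1,\lfloor\log_2\rho\rfloor\}$ and $t=\lfloor r^*/R\rfloor$. Since $t\ge(r^*+1)/R-1$,
\begin{equation}\label{eq:B}
2^t\ge\tfrac12\min\{2^{(m-1)/2},\rho\}^{1/R}.
\end{equation}
If $t=0$, the claimed bound is less than one bit. Otherwise let $B=2^t$ and $r=tR$. Identify the nodes of depth $d$ with the strings in $\{0,1\}^{td}$, so that children extend their parent.

\emph{The election.} For $j=1,\dots,r$, there are two projects $a_j^0,a_j^1$ of cost $2^{r-j+1}$. Two projects $x^0,x^1$ cost $1$, and the other $m-2r-2$ projects cost $2^r$. The limit is $L=2^{r+1}-1$. An input of the pointer problem gives the following voters, whose rankings are completed arbitrarily.
\begin{itemize}
\item For each node $v$ of depth $d\ge1$ to which its parent does \emph{not} point, player $d-1$ creates a voter whose ranking begins $a_1^{v_1}\succ\dots\succ a_{td}^{v_{td}}$.
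\item For each leaf $v$ with bit $e$, player $R$ creates a voter whose ranking begins $a_1^{v_1}\succ\dots\succ a_r^{v_r}\succ x^e$.
\end{itemize}
The subtree of a node of depth $d$ has $2^{r-td}$ leaves, and $2^{r-td}-1$ proper descendants of the node are not pointed to. Thus $n=L$, and with equal weights every share is $1$. If the node is itself not pointed to, then its subtree accounts for $2^{r-td+1}$ voters, including its own.

\emph{The outcome is forced.} Let $u$ be the leaf reached from the root, $e$ its bit, and $W$ an IPSC outcome. Fix $j\le r$, and let
\[
C_j=\{a_1^{u_1},\dots,a_{j-1}^{u_{j-1}},a_j^{1-u_j}\},\qquad d=\lceil j/t\rceil.
\]
There are $2^{td-j}$ nodes of depth $d$ that extend the string $(u_1,\dots,u_{j-1},1-u_j)$. They are children of the ancestor of $u$ at depth $d-1$, and it points to none of them. Their subtrees account for $2^{r-j+1}=w(a_j^{1-u_j})$ voters, all of whom solidly support $C_j$. By~\eqref{eq:ipsc}, $W\cap C_j\ne\emptyset$.

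We claim that $a_j^{1-u_j}\in W$ and $a_j^{u_j}\notin W$ for every $j$. If this holds for all smaller indices, then $W\cap C_j\ne\emptyset$ gives $a_j^{1-u_j}\in W$. The projects $a_1^{1-u_1},\dots,a_j^{1-u_j}$ cost $2^{r+1}-2^{r-j+1}$ together, so adding $a_j^{u_j}$ would bring the cost to $L+1$. This proves the claim.

The voter created by player $R$ for the leaf $u$ solidly supports $\{a_1^{u_1},\dots,a_r^{u_r},x^e\}$ and has share $w(x^e)$. So $W$ meets this set, and $x^e\in W$. The projects found so far cost exactly $L$. Hence
\[
W=\{a_1^{1-u_1},\dots,a_r^{1-u_r},x^e\},
\]
and $W$ reveals $e$.

\emph{The simulation.} List the ballots of player $R$ first and those of player $0$ last. In each round, each player runs the count on her ballots and writes its storage on the board. An $R$-pass count with memory $S$ thus yields a protocol as in Lemma~\ref{lem:pointer}. The lemma and~\eqref{eq:B} give the bound.
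\end{proof}

\subsection*{Proof of Proposition~\ref{prop:cfe}}

We need two properties of trials. Both remain valid if some costs are zero, in which case those projects count as funded.

\begin{lemma}\label{lem:mono}
If $c\in H'\subseteq H$ and $c$ is funded in $H$, then $c$ is funded in $H'$. Consequently, a set $W$ is feasible if each of its members is funded in some superset of $W$.
\end{lemma}

\begin{proof}
Run the two trials side by side, and let $d(y)$ and $d'(y)$ be the amounts that project $y$ still lacks. We show that $d'(y)\le d(y)$ for all $y\in H'$ after each voter. This holds at the start. In the trial for $H$, voter $i$ arrives at $y$ with
\[
\Big(\beta_i-\sum_{z\in H:\,z\tb_i y}d(z)\Big)_+,
\]
where $d$ is taken before her turn. In the trial for $H'$ she arrives with at least as much, so the inequality is preserved. This proves the first statement. For the second, every member of $W$ is then funded in $W$, so $w(W)\le\beta(N)=L$.
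\end{proof}

\begin{lemma}\label{lem:short}
Suppose that $c\in H$ is not funded in $H$. Let $N'\subseteq N$, and let $P\subseteq H\setminus\{c\}$ contain every $y\in H$ with $y\tb_i c$ for some $i\in N'$. Then $\beta(N')<w(P)+w(c)$.
\end{lemma}

\begin{proof}
The account of $c$ never fills, so no voter carries money past $c$. The members of $N'$ thus spend their entire shares on $P\cup\{c\}$. These accounts hold less than $w(P)+w(c)$.
\end{proof}

\begin{proof}[Proof of the proposition]
The outcome $W$ is feasible by Lemma~\ref{lem:mono}. Let $N'$ solidly support a set $C'\not\subseteq W$. Let $c_j$ be the member of $C'\setminus W$ with the largest index, and let $H$ be the current set when $c_j$ is examined. Put
\[
P=\{y\in H:y\tb_i c_j\text{ for some }i\in N'\}.
\]
Then $P\subseteq\overline{C'}$. We claim that also $P\subseteq W$. Take $y\in H$ and $i\in N'$ with $y\tb_i c_j$. If the index of $y$ is smaller than $j$, then $y$ has already been examined and kept. If it is larger, then $y\succ_i c_j$, since a tie would have been broken towards $c_j$. Solid support then gives $y\in C'$, and the choice of $j$ gives $y\in W$.

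By Lemma~\ref{lem:short}, $\beta(N')<w(W\cap\overline{C'})+w(c_j)$. As $c_j$ is a cheapest member of $C'\setminus W$, inequality~\eqref{eq:ipsc} holds for all of its members.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:ratio}}

We use the algorithm of \citet{MG82}. In one pass and with $q$ counters, it produces a list of at most $q$ items that includes every item making up more than a $1/(q+1)$ fraction of the stream. An item with an integer weight is treated as that many copies.

\begin{proof}
Let $\sigma(T)$ be the total share of the voters whose top $|T|$ projects form the set $T$. Put $K=\lfloor R/2\rfloor$ and $\gamma=\rho^{1/K}$. Split $c_1,\dots,c_m$ into at most $K$ consecutive \emph{bands}, each with cost ratio at most $\gamma$. As in CFE, we start from $H=C$ and examine the projects in order, but with a different test. Each band takes two passes.

Consider a band with first project $z$, and let $F$ be the set of projects kept in earlier bands. For $x$ in the band and $y\in F\cup\{z\}$, let $G(x,y)$ be the set of voters who rank $x$ above every member of $F$ whose index is smaller than that of $y$.

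In the first pass, compute every $\beta(G(x,y))$. Also, for each $x$, $y$ and $s\le m$, run the Misra--Gries algorithm with $\lceil m\gamma\rceil$ counters on the top-$s$ sets of the voters in $G(x,y)$, weighted by their shares. Let $\mathcal T$ be the union of the lists, so $|\mathcal T|\le m^3\lceil m\gamma\rceil$. In the second pass, compute $\sigma(T)$ for every $T\in\mathcal T$. The memory is $\gamma\,\poly(m,\lambda)$.

Now go through the band. Keep $x$ if one of the following holds, and remove it from $H$ otherwise:
\begin{description}
\item[(a)] $\beta(G(x,y))\ge m\,w(y)$ for some $y\in F\cup\{z\}$;
\item[(b)] $\sigma(T)\ge w(H\cap T)$ for some $T\in\mathcal T$ with $x\in T$.
\end{description}

\emph{Feasibility.} In case (a), both $x$ and every project of $H$ that a voter in $G(x,y)$ ranks above $x$ cost at most $w(y)$. So $x$ is funded in $H$ by Lemma~\ref{lem:short}. In case (b), the same follows by applying the lemma to the supporters of $T$, with $P=(H\cap T)\setminus\{x\}$. The final set $W$ is therefore feasible by Lemma~\ref{lem:mono}.

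\emph{Proportionality.} We claim that when $x$ is removed,
\begin{equation}\label{eq:safe}
\sigma(T)<w(H\cap T)\qquad\text{for every }T\subseteq C\text{ with }x\in T.
\end{equation}
Suppose that $T$ is a counterexample. Let $y$ be the member of $T\cap F$ with the smallest index, or $y=z$ if there is none. All supporters of $T$ lie in $G(x,y)$. Moreover $\sigma(T)\ge w(y)/\gamma$, because $y\in H\cap T$ in the first case and $w(x)\ge w(z)/\gamma$ in the second. Since (a) fails, these supporters hold more than a $1/(m\gamma)$ fraction of $\beta(G(x,y))$. Hence $T\in\mathcal T$ and (b) holds, a contradiction.

Finally, let $T\not\subseteq W$, and let $x$ be its last member to be removed. At that moment $H\cap T=(W\cap T)\cup\{x\}$, and $x$ is a cheapest member of $T\setminus W$. Thus~\eqref{eq:safe} implies~\eqref{eq:ipsc}.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:sample}}

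A voter can be drawn in one pass with probability proportional to her share: replace the stored ballot by the current one with probability $\beta_i$ divided by the total share seen so far. Independent copies of this procedure give independent draws.

\begin{proof}
We may assume that $1/\varepsilon$ is an integer. Let $\eta=\varepsilon L/m$. Draw $s$ voters and give each draw the share $L/s$. For $c\in C$ and $X\subseteq C$, let $D(c,X)$ be the set of voters with $c\tb_i y$ for all $y\in X$. There are at most $m2^m$ such groups. By Hoeffding's inequality, for some $s=O(m^2\varepsilon^{-2}(m+\log(1/\delta)))$, with probability at least $1-\delta$ no group's true share exceeds its share in the sample by more than $\eta$.

Run CFE on the sample with costs $w'(c)=(w(c)-\eta)_+$ and the original numbering of projects. Its outcome satisfies $w(W)\le w'(W)+m\eta\le(1+\varepsilon)L$.

Let $N'\subseteq N$ solidly support $C'\not\subseteq W$, and define $c_j$, $H$ and $P$ as in the proof of Proposition~\ref{prop:cfe}. Again $P\subseteq W\cap\overline{C'}$. The group $N'$ is contained in $D(c_j,H\setminus(P\cup\{c_j\}))$. By Lemma~\ref{lem:short}, the latter has a share of less than $w'(P)+w'(c_j)$ in the sample. Since $c_j$ was removed, $w'(c_j)>0$, and so $w'(c_j)=w(c_j)-\eta$. Hence $\beta(N')<w(P)+w(c_j)$, which implies~\eqref{eq:ipsc}.
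\end{proof}

\subsection*{Proof of Proposition~\ref{prop:margin}}

We first recall harmonic entropy from \citet{BGP26}. For a probability vector $x$ and an integer $\ell\ge0$, let
\[
t_\ell(x)=\max_{J\ne\emptyset}\frac{\sum_{j\in J}x_j}{|J|+\ell}
=\min\Big\{t\ge0:\sum_j(x_j-t)_+\le\ell t\Big\},
\qquad
F(x)=\sum_{\ell\ge0}\Big(\frac1{\ell+1}-t_\ell(x)\Big).
\]
In dimension $d$ we have $1/(\ell+d)\le t_\ell\le1/(\ell+1)$, so the series converges uniformly. Thus $F$ is continuous, symmetric and concave, and zero coordinates do not affect it.

Let $\tau=t_1(x)$, the unique solution of $\sum_j(x_j-\tau)_+=\tau$. Form the probability vector $x^+$ by truncating all coordinates of $x$ at $\tau$ and adding a new coordinate equal to $\tau$. For $0\le t\le\tau$ we have $\sum_j(x^+_j-t)_+=\sum_j(x_j-t)_+-t$. Hence $t_\ell(x^+)=t_{\ell+1}(x)$, and telescoping gives
\begin{equation}\label{eq:shift}
F(x^+)=F(x)+\max_jx_j.
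\end{equation}

\begin{proof}
A \emph{state} consists of a set $W\subseteq C$, not necessarily feasible, and a probability vector $x_i$ on $(A_i\cap W)\cup\{0\}$ for each voter, such that $\sum_{i\in N_y}\beta_ix_i(y)\le w(y)$ for all $y\in W$. We call $y$ \emph{underpaid} if this inequality is strict, and $r_i=x_i(0)$ the \emph{reserve} of $i$. Choose a state that maximises
\[
\Phi=\sum_i\beta_iF(x_i)-w(W).
\]
Among these, maximise $|W|$, and then minimise $\sum_i\beta_i\|x_i\|_2^2$.

Moving a little mass from a larger coordinate to a smaller one lowers the norm and, by symmetry and concavity, does not lower $F$. So $r_i$ is a largest coordinate of $x_i$, and $x_i(y)=r_i$ for every underpaid $y\in A_i\cap W$.

\emph{Step 1: $\sum_{i\in N_c}\beta_ir_i<w(c)$ for every $c\notin W$.} Otherwise let $\theta=w(c)/\sum_{i\in N_c}\beta_ir_i\le1$. Add $c$ to $W$, and give each $i\in N_c$ the vector $(1-\theta)(x_i,0)+\theta x_i^+$, whose new coordinate belongs to $c$. No old payment rises. Since $t_1(x_i)\le r_i$, project $c$ receives at most $w(c)$. By concavity and~\eqref{eq:shift}, $\sum_i\beta_iF(x_i)$ rises by at least $w(c)$. So $\Phi$ does not fall while $|W|$ grows, a contradiction.

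\emph{Step 2: $W$ is feasible.} Suppose that $w(W)>L$, and let $Z$ be the set of underpaid projects. Consider all families of vectors $z_i$ on $A_i\cap W$ such that
\begin{itemize}
\item $z_i(y)\ge x_i(y)$, with equality for $y\notin Z$;
\item $\sum_yz_i(y)\le1$ for each voter, and $\sum_{i\in N_y}\beta_iz_i(y)\le w(y)$ for each $y\in W$.
\end{itemize}
Choose one that maximises the total payment $\sum_i\beta_i\sum_yz_i(y)$, and then minimises $\sum_i\beta_i\|z_i\|_2^2$. The total payment is at most $L$, so some $y^*\in W$ still receives less than its cost. Necessarily $y^*\in Z$.

Let $i\in N_{y^*}$. Then $z_i$ sums to $1$, since otherwise $z_i(y^*)$ could be raised. Also $z_i(y^*)$ is a largest coordinate of $z_i$. Indeed, $z_i(y)>z_i(y^*)\ge r_i\ge x_i(y)$ would allow a small transfer from $y$ to $y^*$, lowering the norm. The coordinates of $z_i$ in $Z$ are at least $r_i$ and exceed it by a total of $r_i$, and the others are at most $r_i$. Hence $t_1(z_i)=r_i$ and $z_i^+=x_i$. By~\eqref{eq:shift},
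\[
F(z_i)=F(x_i)-z_i(y^*).
\]
Remove $y^*$ from $W$. Each $i\in N_{y^*}$ switches to $z_i$, with the coordinate of $y^*$ as her reserve, and the other voters keep $x_i$. This is a state, and $\Phi$ has risen by $w(y^*)-\sum_{i\in N_{y^*}}\beta_iz_i(y^*)>0$, a contradiction.

\emph{Step 3: the inequality.} Fix $c\notin W$ and $Q\subseteq W$, and let $p_i$ be the sum of $x_i(y)$ over $y\in A_i\cap(W\setminus Q)$. Since the reserve is a largest coordinate,
\[
1\le r_i+p_i+|A_i\cap Q|\,r_i\le(1+|A_i\cap Q|)(r_i+p_i).
\]
By Step 1 and the definition of a state, $h(c,Q)\le\sum_{i\in N_c}\beta_i(r_i+p_i)<w(c)+w(W\setminus Q)$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:approval}}

\begin{proof}
For distinct projects $c$ and $y$, write $N_{cy}=N_c\cap N_y$. During the pass, compute every $\beta(N_c)$ and $\beta(N_{cy})$ exactly. From each non-empty $N_{cy}$, draw $s$ ballots independently with probabilities proportional to shares. Empty sets $N_{cy}$ are omitted from the sums below.

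Fix $c$ and $Q\subseteq C\setminus\{c\}$, and let $v_i=|A_i\cap Q|$. A voter $i\in N_c$ belongs to $N_{cy}$ for exactly $v_i$ projects $y\in Q$. Therefore
\[
g(c,Q)=\beta(N_c)-\sum_{y\in Q}\sum_{i\in N_{cy}}\frac{\beta_i}{v_i},\qquad
h(c,Q)=\beta(N_c)-\sum_{y\in Q}\sum_{i\in N_{cy}}\frac{\beta_i}{v_i+1}.
\]
In these sums $1\le v_i\le m-1$, so
\begin{equation}\label{eq:gap}
h(c,Q)-g(c,Q)\ge\frac1{m^2}\sum_{y\in Q}\beta(N_{cy}).
\end{equation}

For $y\in Q$, let $\mu(c,y,Q)$ be the average of $1/v_i$ over the ballots drawn from $N_{cy}$. There are at most $m^22^m$ such averages. By Hoeffding's inequality, for some $s=O(m^4(m+\log(1/\delta)))$, with probability at least $1-\delta$ all of them are within $1/(2m^2)$ of their expectations. Define
\[
\hat g(c,Q)=\beta(N_c)-\sum_{y\in Q}\beta(N_{cy})\Big(\mu(c,y,Q)-\frac1{2m^2}\Big).
\]
On that event, \eqref{eq:gap} gives $g\le\hat g\le h$ for all $c$ and $Q$.

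After the pass, search for a feasible $W$ such that $\hat g(c,Q)<w(W\setminus Q)+w(c)$ for all $c\notin W$ and $Q\subseteq W$. Enumerating the sets one at a time needs only polynomial memory. Since $\hat g\le h$, the search succeeds by Proposition~\ref{prop:margin}. Since $g\le\hat g$, any set it finds satisfies~\eqref{eq:app}. Add projects until the outcome is exhaustive. This preserves~\eqref{eq:app}, so the result is an IPSC outcome.
\end{proof}

\end{document}
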